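# Counting Candidate Clusterings from Ordinal Queries: Exact Bounds under Center Proximity, with Applications to Stable Instances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bianchi and Penna solve stable instances of $k$-medoids with comparison queries, in a procedure whose direct implementation examines $\binom{n-1}{k-1}$ candidate clusterings. We study how far this number can be reduced once the exact *ranking* of the pairwise distances is known. We show that at most $\frac1k\binom{3k-2}{k-1}<6.75^k$ partitions into $k$ clusters satisfy 2-center proximity in some metric with that ranking, where centers are data points. The bound does not depend on $n$, and for every $k$ it is attained by a single metric. Below proximity factor 2 no bound independent of $n$ exists, and from $1+\sqrt2$ on the exact value is a Catalan number. The main structural result is that the candidate clusters form a *totally balanced* set system, and that every such system occurs as a trace. For $\gamma$-stable instances with $\gamma\ge2$ the same upper bounds hold, and we prove a Catalan lower bound, which is exact for $\gamma\ge1+\sqrt2$. Given the ranking, $3k-1$ same-cluster queries find the optimum of every 2-stable instance, and $2k-O(\log k)$ are necessary when $n$ is large relative to $k$. We bound queries, not running time.

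**Keywords:** clustering; stable instances; center proximity; ordinal queries; same-cluster queries; totally balanced hypergraphs; lower bounds

## 1. Introduction

The $k$-medoids problem asks for a partition of $n$ points into $k$ clusters, each served by one of its own points, that minimizes the total distance from the points to their centers. The problem is NP-hard. It becomes tractable on *2-stable* instances, whose optimum survives any change of the distances by a factor of up to 2 [2]. The algorithm, called Single-Linkage++ in [1], builds a minimum spanning tree (Phase 1) and then decides which $k-1$ edges to cut (Phase 2).

Bianchi and Penna [1] study this algorithm when distances can only be compared. Phase 1 needs only comparisons between two distances. Phase 2 compares sums of distances, and its direct implementation evaluates all
$$N=\binom{n-1}{k-1}$$
ways to cut the tree. They observe that the same cluster is evaluated many times, and they suggest counting partitions of the tree as a route to better bounds. They also give algorithms based on *same-cluster queries*. These require a bound on the cluster radii, and their cost grows as the smallest cluster shrinks.

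Both parts of their work lead to the question of what the simple comparisons leave undecided:

*How many clusterings remain possible once the order of the distances is known?*

*How many same-cluster queries are needed to choose among them?*

### 1.1. Our Contribution

We answer the first question exactly for clusterings with 2-center proximity, which is the consequence of stability on which Single-Linkage++ rests. We answer the second up to a constant factor.

#### 1.1.1. Our Model

The algorithm knows the exact ranking of all pairwise distances. This is the single-distance model of [1, Remark 2] with all comparisons granted for free, so our lower bounds also apply when such comparisons are noisy or costly. Our upper bounds need the exact ranking, which takes $O(n^2\log n)$ exact comparisons to obtain.

A clustering is *$\gamma$-proximal* if every point is more than $\gamma$ times as far from each other center as from its own. It is *$\gamma$-admissible* if it is $\gamma$-proximal in some metric with the given ranking. The optimum of a $\gamma$-stable instance is always $\gamma$-admissible.

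#### 1.1.2. Bounds for k-Medoids

Two sequences appear in the results:
$$\tau_k=\frac1k\binom{3k-2}{k-1}=1,2,7,30,143,\dots\qquad \kappa_k=\frac1k\binom{2k-2}{k-1}=1,1,2,5,14,\dots$$
They grow as $(27/4)^k$ and $4^k$, up to polynomial factors. Table 1 summarizes our bounds.

- **Structure.** The 2-admissible clusters form a totally balanced family, and every totally balanced family occurs as a trace (Theorem 1). In particular, there are at most $n(n+1)/2$ such clusters, over all values of $k$ together.
- **The exact count.** There are at most $\tau_k$ 2-admissible $k$-clusterings (Theorem 2), and one metric has $\tau_k$ 2-proximal ones (Theorem 3). Thus $N$ can be replaced by $\tau_k$, and center proximity alone allows no further reduction.
- **Two thresholds.** For $\gamma<2$, a metric can have $N$ proximal clusterings. The count equals $\kappa_k$ for $\gamma\ge1+\sqrt2$, and it is exponentially larger below this value (Theorems 2 and 4).
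- **Stable instances.** For every $\gamma$, one ranking can be shared by $\kappa_k$ $\gamma$-stable instances with different optima (Theorem 5). For $2\le\gamma<1+\sqrt2$, we do not close the gap between $\kappa_k$ and $\tau_k$ for such instances.
- **Same-cluster queries.** Given the ranking, $3k-1$ queries recover any 2-admissible clustering, with no assumption on cluster sizes or radii (Theorem 6).

**Table 1.** Worst-case bounds for $k\ge2$. The lower bounds use instances whose size is large relative to $k$. The last column concerns recovering a $\gamma$-admissible clustering from the ranking.

| Range of $\gamma$ | Admissible $k$-clusterings | Stable optima sharing a ranking | Same-cluster queries |
|---|---|---|---|
| $1\le\gamma<2$ | at least $\binom{n-1}{k-1}$ | at least $\kappa_k$ | $\Omega(n)$ for $k=2$ |
| $\gamma=2$ | **exactly $\tau_k$** | $\kappa_k$ to $\tau_k$ | $2.75k-O(\log k)$ to $3k-1$ |
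| $2<\gamma<1+\sqrt2$ | $5^{k-1}/(2k^2)$ to $\tau_k$ | $\kappa_k$ to $\tau_k$ | $2.32k-O(\log k)$ to $3k-1$ |
| $\gamma\ge1+\sqrt2$ | **exactly $\kappa_k$** | **exactly $\kappa_k$** | $2k-O(\log k)$ to $2k-1$ |

#### 1.1.3. Techniques and Relation to Prior Work

Measuring an assumption by the length of the list of clusterings that it allows goes back to Balcan, Blum and Vempala [3]. Center proximity was introduced by Awasthi, Blum and Sheffet [4], who handled $\gamma\ge3$.

The closest earlier result is due to Balcan and Liang [5]. For $\gamma\ge1+\sqrt2$, they build a binary tree of which the proximal clustering is a pruning. Our Catalan *upper* bound is in substance a consequence of their work, and we include a short proof for completeness. For $2\le\gamma<1+\sqrt2$, Angelidakis, Makarychev and Makarychev [2] show that the clusters are connected in the minimum spanning tree. This gives the bound $N$, and we know of no earlier bound independent of $n$ in this range. Below 2, the $k$-medoids problem under center proximity is NP-hard [6]. Deshpande, Louis and Singh [7] give exponentially many proximal clusterings for Euclidean $k$-means with $\gamma$ near 1.

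The difficulty below $1+\sqrt2$ is that clusters of different candidates can overlap without being nested, so no tree contains them all. We show that the overlaps contain no cycle. The argument resembles the one for the weak hierarchies of Bandelt and Dress [8]. Totally balanced families have been studied as cluster systems by Brucker, Préa and Châtel [9], but to our knowledge they have not been linked to stability. We then combine the nest point theorem of Brouwer and Kolen [10] with an inequality on six points to obtain an exact recursion.

A ranking alone cannot determine a good $k$-clustering in general [11]. Same-cluster queries were introduced in [12]. Sanyal and Das [13] use $O(n)$ of them on 3-stable instances. Bressan et al. [14] recover center-proximal clusterings with $O(Mk\log k\log n)$ label queries, where $M$ is a packing number of the space. The bounds in [1, Theorems 5 and 6] depend on the ratio between $n$ and the smallest cluster size, although those algorithms use far fewer exact distance comparisons than ours. Our bound depends only on $k$.

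## 2. Model and Preliminary Definitions

An instance is a finite metric space $(X,d)$ with $n=|X|$, in which distinct points have positive distance. A *$k$-clustering* is a partition of $X$ into $k$ nonempty clusters. Its cost is $\sum_C\min_{c\in C}\sum_{x\in C}d(x,c)$.

### 2.1. Stable Instances

**Definition 1** (stability)**.** *Let $\gamma\ge1$. The instance is $\gamma$-stable, for a given $k$, if the same $k$-clustering is the unique optimum in every metric $d'$ with $d/\gamma\le d'\le d$.*

**Definition 2** (proximity)**.** *A clustering is $\gamma$-proximal in $d$ if a center can be chosen in each cluster so that*
$$d(x,c')>\gamma\, d(x,c)$$
*whenever $x$ lies in the cluster with center $c$, and $c'$ is another center.*

**Lemma 1** ([2]; see [1, Lemma 1])**.** *The optimal clustering of a $\gamma$-stable instance is $\gamma$-proximal.*

**Remark 1.** *A converse holds if points may carry weights. Given a $\gamma$-proximal clustering, put a huge weight on its centers and weight 1 elsewhere. Every perturbation then has exactly these optimal centers, and proximity keeps each point with its own center. Hence every $\gamma$-proximal clustering is the optimum of a $\gamma$-stable weighted instance on the same metric. All other instances in this paper are unweighted.*

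### 2.2. Comparisons and Rankings

Two metrics on $X$ are *equivalent* if they order all pairs of points in the same way, including ties. The *ranking* of $d$ is its equivalence class.

**Definition 3** (admissibility)**.** *A clustering is $\gamma$-admissible for $(X,d)$ if it is $\gamma$-proximal in some metric equivalent to $d$. That metric, together with the centers, is a witness. "Admissible" means 2-admissible, and an admissible cluster is a cluster of an admissible clustering.*

Whenever we consider an admissible cluster, we fix a clustering that contains it and a witness for that clustering. Different clusterings may have different witnesses. A comparison between two distances transfers from one witness to another, but an inequality involving sums or multiples need not.

If $Y$ is a union of clusters of a $\gamma$-admissible clustering, then these clusters form a $\gamma$-admissible clustering of $Y$.

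### 2.3. Performance Evaluation

We consider three worst-case counts, each a supremum over all finite metric spaces $(X,d)$:

- $P_\gamma(k)$ counts the $k$-clusterings that are $\gamma$-proximal in $d$ itself.
- $S_\gamma(k)$ counts the optimal $k$-clusterings of $\gamma$-stable metrics equivalent to $d$.
- $L_\gamma(k)$ counts the $\gamma$-admissible $k$-clusterings.

By definition and by Lemma 1, both $P_\gamma(k)$ and $S_\gamma(k)$ are at most $L_\gamma(k)$. Moreover, $L_\gamma(k)$ is nonincreasing in $\gamma$.

### 2.4. Two Combinatorial Tools

A *special cycle* in a set family consists of $m\ge3$ distinct points $x_1,\dots,x_m$ and members $C_1,\dots,C_m$ with
$$C_i\cap\{x_1,\dots,x_m\}=\{x_i,x_{i+1}\},$$
where indices are taken modulo $m$. A family without special cycles is *totally balanced*. This property passes to subfamilies and to traces, that is, to the intersections of the members with a fixed set.

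**Lemma 2** (nest point [10])**.** *Every totally balanced family on a nonempty finite ground set has a nest point: a point such that the members containing it form a chain under inclusion.*

The second tool is Lagrange inversion [15]. If $F(z)=z\,\varphi(F(z))$ and $\varphi(0)\neq0$, then $[z^k]F=\frac1k[\xi^{k-1}]\varphi(\xi)^k$. In particular, $F=\sum_k\tau_kz^k$ and $F_0=\sum_k\kappa_kz^k$ are the solutions without constant term of
$$F=\frac{z}{(1-F)^2},\qquad F_0=z+F_0^2. \tag{1}$$
We write $\preceq$ for coefficientwise comparison of power series.

## 3. Counting the Candidate Clusterings

### 3.1. Warm-Up: How Two Clusters Can Overlap

We begin with three consequences of proximity that depend only on the ranking. The first is known [4] (see [1, Corollary 1]).

**Lemma 3.** *In an admissible clustering, let $x$ lie in a cluster $C$ with center $c$, and let $c'$ be another center. In every metric equivalent to $d$:*

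*(a) $d(x,c)<d(x,y)$ for all $y\notin C$;*

*(b) if $d(c,w)\le d(c,x)$ for a point $w\in X$, then $d(x,w)<d(x,c')$;*

*(c) $d(x,c)<d(c,c')$.*

**Proof.** It suffices to work in the witness metric. For (a), let $c''$ be the center of $y$. If $d(y,c'')\le d(x,c)$, then
$$d(x,y)\ge d(x,c'')-d(y,c'')>d(x,c).$$
Otherwise,
$$d(x,y)\ge d(y,c)-d(x,c)>2d(y,c'')-d(x,c)>d(x,c).$$
For (b), we have $d(x,w)\le2d(x,c)<d(x,c')$. For (c), we have $d(c,c')\ge d(x,c')-d(x,c)>d(x,c)$. □

**Lemma 4** (nesting)**.** *Let $\mathcal C$ and $\mathcal D$ be admissible clusterings. Let $C\in\mathcal C$ and $D\in\mathcal D$ be intersecting clusters with centers $p$ and $q$, respectively. If $q\notin C$, then $C\subset D$.*

**Proof.** We first note that, for any two intersecting admissible clusters, at least one contains the center of the other. Otherwise, by Lemma 3(a), a common point would be strictly closer to each center than to the other one. In particular, $p\in D$.

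Suppose that some point of $C$ lies in a cluster $A\in\mathcal D$ other than $D$, and let $a$ be the center of $A$. Since $p\notin A$, the first paragraph gives $a\in C$. Let $b$ be the center of the cluster of $\mathcal C$ that contains $q$, so that $b\ne p$.

Lemma 3(a) for $\mathcal C$ gives $d(q,b)<d(q,p)$. Lemma 3(b) for $\mathcal D$, with $x=p$ and $w=b$, then gives $d(p,b)<d(p,a)$. But Lemma 3(c) for $\mathcal C$ gives $d(p,a)<d(p,b)$, a contradiction. □

Two sets *cross* if they intersect and neither contains the other.

**Corollary 1** (crossing)**.** *Suppose that $C\in\mathcal C$ crosses $D\in\mathcal D$, where both clusterings are admissible. Then:*

*(a) the centers of $C$ and $D$ both lie in $C\cap D$;*

*(b) every other cluster of $\mathcal C$ that meets $D$ is contained in $D$. In particular, $D\setminus C$ contains a center of $\mathcal C$.*

**Proof.** Part (a) follows from Lemma 4, applied in both directions. By (a), no other cluster of $\mathcal C$ contains the center of $D$, so Lemma 4 also gives (b). □

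### 3.2. The Candidate Clusters Are Totally Balanced

**Theorem 1** (structure)**.**

*(i) The admissible clusters of any finite metric space form a totally balanced family.*

*(ii) Conversely, let $\mathcal H$ be a nonempty totally balanced family of subsets of a finite set $V$, and let $K=\{c_H:H\in\mathcal H\}$ be a set of new points. There is a metric on $V\cup K$ in which, for every $H\in\mathcal H$, the clustering*
$$\mathcal C_H=\{H\cup K\}\cup\{\{v\}:v\in V\setminus H\}$$
*is 2-proximal.*

**Proof of (i).** Suppose that $x_1,\dots,x_m$ and $C_1,\dots,C_m$ form a special cycle, with $C_i$ a cluster of the admissible clustering $\mathcal C_i$.

No two of the $C_i$ are nested, so consecutive ones cross. If $C_i$ crosses $C_j$ and $j+1\ne i$, then the center of $C_j$ lies in both $C_i$ and $C_{j+1}$, so these cross as well. By induction, all the $C_i$ cross pairwise.

Let $T_i$ be the set of points that lie in $C_{i-1}$ and $C_i$ and in no other $C_l$. Thus $x_i\in T_i$. We claim that $T_i$ contains a center of $\mathcal C_j$ for every $j\notin\{i-1,i\}$. Indeed, the cluster of $\mathcal C_j$ that contains $x_i$ is disjoint from $C_j$. By Corollary 1(b), it is either contained in or disjoint from each other $C_l$. It is therefore a subset of $T_i$.

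Put
$$\delta_i=\max\{d(x,y):x\in T_i,\ y\in T_{i+1}\}.$$
Choose $i$ with $\delta_i$ largest, and let $x\in T_i$ and $y\in T_{i+1}$ attain it. Both points lie in $C_i$, whose center we call $c$.

If $d(c,y)\le d(c,x)$, take a center $a$ of $\mathcal C_i$ in $T_{i-1}$. Lemma 3(b) gives $\delta_i<d(x,a)\le\delta_{i-1}$. Otherwise, take a center $a$ of $\mathcal C_i$ in $T_{i+2}$, and the same lemma gives $\delta_i<d(y,a)\le\delta_{i+1}$. Both cases contradict the choice of $i$. □

**Proof of (ii).** By applying Lemma 2 repeatedly, order $V$ as $v_1,\dots,v_m$ so that each $v_i$ is a nest point of the traces of $\mathcal H$ on $V_i=\{v_1,\dots,v_i\}$. For $j<i$, let $\lambda(i,j)$ be the size of the smallest trace on $V_i$ that contains $v_i$ and $v_j$, or $m+1$ if there is none. Define a symmetric function by
$$\Delta(v_i,v_j)=\eta\,3^{(m+1)i+\lambda(i,j)}\qquad(j<i),$$
with $\eta>0$ so small that all values are at most $1/4$. We claim that
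$$v_i,v_j\in H,\quad j<i,\quad v_l\notin H\quad\Longrightarrow\quad \Delta(v_i,v_l)\ge3\Delta(v_i,v_j). \tag{2}$$
For $l>i$, this is clear from the exponents. For $l<i$, the traces containing $v_i$ form a chain, so $\lambda(i,j)\le|H\cap V_i|<\lambda(i,l)$.

For $v_i\in H$, let $f_H(v_i)$ be the maximum of $\Delta(v_i,v_j)$ over $v_j\in H$ with $j<i$, or 0 if there is no such $v_j$. For $v\notin H$, let $f_H(v)=1/4$. Then
$$\Delta(v,v')\le f_H(v)+f_H(v')\qquad\text{for all distinct }v,v'\in V. \tag{3}$$
For distinct points, define
$$d(v,v')=2+\Delta(v,v'),\qquad d(v,c_H)=1+f_H(v),\qquad d(c_H,c_{H'})=\tfrac14 .$$
Triangles with exactly one point in $K$ satisfy the triangle inequality by (3). Those with exactly two satisfy it because $0\le f_H\le1/4$. The remaining triangles are immediate.

Take $c_H$ as the center of $H\cup K$, and let $y\in V\setminus H$. For $v\in H$, inequality (2) and the positivity of $\Delta$ give $\Delta(v,y)>2f_H(v)$. Hence $d(v,y)>2d(v,c_H)$. For $x\in K$, we have $d(x,y)\ge1>2d(x,c_H)$. Singleton clusters satisfy the condition trivially. □

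**Corollary 2.** *An $n$-point metric space has at most $n(n+1)/2$ admissible clusters.*

**Proof.** At most $n$ members contain a nest point. The others form a totally balanced family on $n-1$ points, and we conclude by induction. □

### 3.3. Splitting the Instance

To count whole clusterings, we must exclude one more configuration. The proof passes between three different witnesses.

**Lemma 5** (six points)**.** *Let $C$ and $C'$ be distinct clusters of one admissible clustering $\mathcal C$. There are no admissible clusters $M$ and $B$ such that*
$$C\text{ crosses }M,\qquad C\subseteq B,\qquad C'\text{ crosses }B,\qquad C'\subseteq M.$$

**Proof.** Suppose that $M\in\mathcal M$ and $B\in\mathcal B$ are such clusters. Let $p,q,r,s$ be the centers of $C,M,B,C'$, in this order. By Corollary 1, there are a center $a$ of $\mathcal M$ in $C\setminus M$ and a center $b$ of $\mathcal B$ in $C'\setminus B$. The same corollary gives
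$$a,p,q\in C\subseteq B,\qquad b,s,r\in C'\subseteq M,\qquad p\in M,\qquad s\in B.$$
The situation is symmetric under exchanging $(C,M,a,p,q)$ with $(C',B,b,s,r)$, so we may assume that $d(r,s)\le d(p,q)$. Let $d_1,d_2,d_3$ be the witness metrics of $\mathcal C,\mathcal M,\mathcal B$.

Lemma 3(c) for $\mathcal M$ gives $d(b,q)<d(a,q)$. Proximity in $\mathcal B$ at the point $a$ then yields
$$2d_3(a,r)<d_3(a,b)\le d_3(a,q)+d_3(q,b)<2d_3(a,q).$$
Hence $d(a,r)<d(a,q)$. Consequently, *every* metric $d'$ equivalent to $d$ satisfies
$$d'(a,s)\le d'(a,r)+d'(r,s)<d'(a,q)+d'(p,q)\le d'(a,p)+2d'(p,q). \tag{4}$$

Proximity in $\mathcal C$ gives $2d_1(a,p)<d_1(a,s)$ and $2d_1(p,q)<d_1(q,s)$. Together with (4), these imply
$$d_1(a,p)<2d_1(p,q)<d_1(q,s).$$
Proximity in $\mathcal M$ gives $2d_2(q,s)<d_2(a,s)$ and $2d_2(p,q)<d_2(a,p)$. Together with (4), these imply
$$2d_2(q,s)<d_2(a,p)+2d_2(p,q)<2d_2(a,p).$$
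Thus $d_1$ and $d_2$ order the pairs $(a,p)$ and $(q,s)$ differently, a contradiction. □

**Lemma 6** (splitting)**.** *Let $Y$ be a metric space with at least two points. Its ranking determines a partition into nonempty sets $Y_1,Y_2$ and a chain*
$$Y_1\subsetneq B_1\subsetneq\dots\subsetneq B_s=Y\qquad(s\ge1)$$
*such that every admissible clustering $\mathcal C$ of $Y$ is of one of two types:*

1. *Both $Y_1$ and $Y_2$ are unions of clusters of $\mathcal C$.*
2. *Some $B_i$ is a cluster of $\mathcal C$, and each of the sets $B_{j+1}\setminus B_j$, for $i\le j<s$, is a union of clusters of $\mathcal C$.*

**Proof.** Let $\mathcal H$ be the family of admissible clusters of $Y$ other than $Y$ itself. It contains all singletons. By Theorem 1(i) and Lemma 2, it has a nest point $u$. The members containing $u$ form a chain, whose largest member misses some point. Let $M$ be a maximal member of $\mathcal H$ containing that point. Then $u\notin M$.

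Let $\mathcal X$ consist of the members of $\mathcal H$ that cross $M$. By Corollary 1(a), their centers lie in $M$. Define
$$Y_1=\{y\in Y\setminus M:\ y\text{ and }u\text{ lie in exactly the same members of }\mathcal X\},$$
and let $Y_2=Y\setminus Y_1$. Let $B_1\subsetneq\dots\subsetneq B_{s-1}$ be the members of $\mathcal X$ that contain $u$, and put $B_s=Y$. Each $B_j$ contains $Y_1$ and meets $M\subseteq Y_2$.

Suppose that $\mathcal C$ is not of type 1, so that some $C\in\mathcal C$ meets both $Y_1$ and $Y_2$. If $C=Y$, then $\mathcal C$ is of type 2. Assume that $C\neq Y$.

We first show that $C$ is in the chain. If $C$ were disjoint from $M$, it would contain the center of no member of $\mathcal X$. By Lemma 4, it would be contained in or disjoint from each such member, and so $C\subseteq Y_1$. This is false, so $C$ meets $M$. Since $C$ also meets $Y_1$ and $M$ is maximal, $C$ crosses $M$. Being a member of $\mathcal X$ that meets $Y_1$, it contains $u$. Thus $C=B_i$ for some $i<s$.

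It remains to show that $B_j$ is a union of clusters of $\mathcal C$ for $i<j<s$. Otherwise, some $C'\in\mathcal C$ meets $B_j$ without being contained in it. This cluster is disjoint from $C\subseteq B_j$, so it crosses $B_j$. It therefore contains the center of $B_j$, which lies in $M$. Since $C$ crosses $M$, Corollary 1(b) gives $C'\subseteq M$. This contradicts Lemma 5 with $B=B_j$. □

**Theorem 2** (upper bounds)**.** *For every $k\ge1$, we have $L_2(k)\le\tau_k$. If $\gamma\ge1+\sqrt2$, then $L_\gamma(k)\le\kappa_k$.*

**Proof.** Let $G_Y(z)=\sum_{\mathcal C}z^{|\mathcal C|}$, summed over the admissible clusterings of $Y$. We prove that $G_Y\preceq F$ by induction on $|Y|$. For a single point, $G_Y=z$.

Otherwise, apply Lemma 6. A clustering of type 1 is determined by admissible clusterings of two smaller sets. A clustering of type 2 consists of the cluster $B_i$ and admissible clusterings of $s-i$ smaller sets. Therefore,
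$$G_Y\preceq F^2+\sum_{i=1}^{s}zF^{s-i}\preceq F^2+\frac{z}{1-F}=F,$$
where the equality follows from (1).

Now let $\gamma\ge1+\sqrt2$. We claim that no two $\gamma$-admissible clusters cross. Suppose that $C\in\mathcal C$ and $D\in\mathcal D$ cross, with centers $p$ and $q$. Let $a\in C\setminus D$ be a center of $\mathcal D$, and let $b\in D\setminus C$ be a center of $\mathcal C$. By symmetry, assume that $d(b,q)\le d(a,p)$. In the witness metric $d_1$ of $\mathcal C$, we have $\gamma d_1(p,q)<d_1(q,b)$, and hence
$$\gamma d_1(a,p)<d_1(a,b)\le d_1(a,p)+d_1(p,q)+d_1(q,b)\le\Big(2+\frac1\gamma\Big)d_1(a,p).$$
This forces $\gamma<1+\sqrt2$, which proves the claim.

For $|Y|\ge2$, let $M$ be maximal among the $\gamma$-admissible clusters other than $Y$. By the claim, $M$ is a union of clusters in every $\gamma$-admissible clustering except $\{Y\}$. The same induction now gives the bound $z+F_0^2=F_0$. □

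**Corollary 3** (Phase 2)**.** *Given the ranking of a 2-stable instance, its optimal $k$-clustering can be found with at most $\tau_kn$ exact comparisons of sums of distances.*

**Proof.** For each admissible $k$-clustering, find the medoids with $n-k$ comparisons. Then select the cheapest clustering with at most $\tau_k-1$ further comparisons. The optimum is among the candidates by Lemma 1. □

The corresponding bound in [1, Observation 2] is $O(Nn)$. The list itself can be generated in time $n^{O(k)}$: a set of centers determines its clustering, and the existence of a witness is a linear feasibility problem.

### 3.4. Matching Examples

All examples in this section come from repeated substitution.

**Lemma 7** (substitution)**.** *Fix $\gamma\ge1$ and finite metric spaces $Z$ and $W$, with $|Z|\ge2$. There is a metric on $Z\times W$ with the following property. Take a $\gamma$-proximal clustering of $Z$. Replace each cluster $C$ with $|C|\ge2$ by $C\times W$, and each singleton $\{y\}$ by a copy on $\{y\}\times W$ of any $\gamma$-proximal clustering of $W$. The result is $\gamma$-proximal, and different choices give different clusterings.*

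**Proof.** Use the distances of $Z$ between different copies of $W$, and those of $W$ multiplied by $\varepsilon$ within a copy. Choose $\varepsilon>0$ so that $\gamma\varepsilon\operatorname{diam}(W)$ is less than every positive distance in $Z$. This is a metric. Center $C\times W$ at any point of the copy that replaces the center of $C$.

A point whose center lies in another copy inherits its inequalities from $Z$. A point whose center lies in its own copy inherits them from $W$ for the centers in that copy. For the centers in other copies, it satisfies them by the choice of $\varepsilon$.

Finally, the clusters that meet several copies determine the clustering of $Z$, and the remaining clusters determine the other choices. □

Let $G(z)$ count the $\gamma$-proximal clusterings of $W$ by their number of clusters. A proximal clustering of $Z$ with $t$ singletons and $j$ other clusters contributes $z^jG^t$ to the count for $Z\times W$. Let $\Psi(z,G)$ be the sum of these terms over some collection of proximal clusterings of $Z$ that includes $\{Z\}$.

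The coefficient of $z^h$ in $\Psi(z,G)$ depends only on the coefficients of $G$ of degree less than $h$. Starting from a single point and substituting $k-1$ times, we therefore obtain
$$P_\gamma(k)\ge[z^k]\Phi,\qquad\text{where }\Phi=\Psi(z,\Phi)\text{ and }\Phi(0)=0. \tag{5}$$

**Theorem 3** (the exact count)**.** *For every $k\ge1$, we have $P_2(k)=L_2(k)=\tau_k$. The value is attained by a metric on $k^{O(k)}$ points.*

**Proof.** Let $\mathcal H$ be the family of nonempty intervals of $V=\{1,\dots,k\}$. It is totally balanced: the two intervals through the leftmost point of a special cycle would force one of them to contain three points of the cycle. Let $Z$ be the space given by Theorem 1(ii), which has $O(k^2)$ points.

For $0\le t<k$, exactly $t+1$ intervals omit $t$ points. The clusterings $\mathcal C_H$ thus give
$$\Psi(z,G)=z\sum_{t=0}^{k-1}(t+1)G^t.$$
Up to degree $k$, the equation $\Phi=\Psi(z,\Phi)$ agrees with $\Phi=z/(1-\Phi)^2$. By (1) and (5), $P_2(k)\ge\tau_k$, and the space used has $|Z|^{k-1}$ points. Theorem 2 gives the reverse inequality. □

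**Theorem 4** (the two thresholds)**.** *Let $k\ge2$.*

*(i) If $1\le\gamma<2$, then for every $n\ge k$ some $n$-point metric has at least $\binom{n-1}{k-1}$ $\gamma$-proximal $k$-clusterings.*

*(ii) If $2\le\gamma<1+\sqrt2$, then*
$$P_\gamma(k)\ge\sum_{j=1}^k\binom{k-1}{j-1}\kappa_j\ge\frac{5^{k-1}}{2k^2}.$$

*(iii) If $\gamma\ge1+\sqrt2$, then $P_\gamma(k)=L_\gamma(k)=\kappa_k$.*

**Proof.** For (i), take a star with $n-1$ edges of length 1. Any $k-1$ leaves can be singleton clusters, with the remaining points centered at the hub.

For (ii), choose $\theta$ with $\gamma-2<\theta<1/\gamma$. Such a number exists because $\gamma<1+\sqrt2$. Let $Z$ consist of points $a,p,q,b$ at positions $0,\ 1,\ 1+\theta,\ 2+\theta$ on a line.

The clustering $\{a,p,q\},\{b\}$ is $\gamma$-proximal with center $p$, since $2+\theta>\gamma$ and $1>\gamma\theta$. So are its mirror image, the clustering $\{a\},\{p,q\},\{b\}$, the single cluster, and the partition into singletons. Thus $\Psi=z+2zG+zG^2+G^4$, and $\Phi=z\varphi(\Phi)$ with
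$$\varphi(\xi)=\frac{(1+\xi)^2}{1-\xi^3}\succeq\xi+\frac1{1-\xi}.$$
Lagrange inversion gives
$$[z^k]\Phi\ge\frac1k\sum_{j=1}^k\binom kj\binom{2j-2}{j-1}=\sum_{j=1}^k\binom{k-1}{j-1}\kappa_j .$$
The last inequality in (ii) follows from $\kappa_j\ge4^{j-1}/(2k^2)$ and the binomial theorem.

For (iii), a two-point space $Z$ gives $\Psi=z+G^2$. Now apply (1), (5) and Theorem 2. □

### 3.5. A Lower Bound for Stable Instances

The preceding clusterings are stable optima for suitable weights (Remark 1). We now show that exponentially many candidates remain when each must be the stable optimum of an *unweighted* instance. The idea is to order the edge lengths of a tree by preorder and the group sizes by postorder. The lengths can then be adjusted to favor any pruning without changing the ranking.

**Theorem 5** (stable optima)**.** *For every $\gamma\ge1$ and $k\ge2$, there are $\kappa_k$ equivalent $\gamma$-stable metrics whose optimal $k$-clusterings are pairwise different. Hence $\kappa_k\le S_\gamma(k)\le\tau_k$ for $\gamma\ge2$, and $S_\gamma(k)=\kappa_k$ for $\gamma\ge1+\sqrt2$.*

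**Proof.** Take the complete ordered $(k-1)$-ary tree of depth $k-1$, and let $m$ be its number of nodes. Let $\mathrm{pre}(v)$ and $\mathrm{post}(v)$, both in $\{1,\dots,m\}$, be the preorder and postorder numbers of a node $v$.

Call a set $S$ of $k$ nodes *initial* if it contains the root and is closed under taking parents and left siblings. Initial sets correspond to ordered trees with $k$ nodes, so there are $\kappa_k$ of them.

*The metrics.* Put $\rho=2\gamma$, and fix an integer $Q>\gamma(m+1)\rho^m$. The set $X$ contains $w(v)=Q^{\mathrm{post}(v)}$ points at each node $v$. For an initial set $S$ and a non-root node $v$, define
$$\mu_S(v)=\max\Big(\{Q^{-m-1}\}\cup\{1/w(u):u\in S,\ \mathrm{pre}(u)\ge\mathrm{pre}(v)\}\Big).$$
Give the edge from $v$ to its parent the length $\ell_S(v)=\rho^{-\mathrm{pre}(v)}\mu_S(v)$. Along the preorder, these lengths decrease by a factor of at least $\rho$ at each step.

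For points at different nodes, let $d_S$ be the length of the longest edge on the tree path between them. Distinct points at the same node have distance $\eta>0$, where $\eta\le1/(Q|X|)$ and $\eta\le\ell_S(v)/\rho$ for all $S$ and $v$. Each $d_S$ is an ultrametric, and its ranking does not depend on $S$.

For non-root nodes we have
$$w(u)\ell_S(u)\ge\rho^{-m}\quad\text{if }u\in S,\qquad\qquad w(v)\ell_S(v)\le1/Q\quad\text{if }v\notin S. \tag{6}$$
The first inequality is immediate. For the second, a node $u\in S$ that follows $v\notin S$ in preorder is not a descendant of $v$. It therefore also follows $v$ in postorder, so $w(v)/w(u)\le1/Q$. Moreover, $w(v)Q^{-m-1}\le1/Q$.

*The clusterings.* Cut the edge above each non-root node of $S$. This gives a clustering $\mathcal C_S$ with one cluster $C_u$ for each $u\in S$, whose top node is $u$. Different sets $S$ give different clusterings.

Center $C_u$ at a point of node $u$. Any other node $x$ of this cluster equals or descends from a child $v\notin S$ of $u$. Its points contribute $w(x)\ell_S(v)\le w(v)\ell_S(v)\le1/Q$ to the cost. The points at nodes of $S$ contribute at most $|X|\eta\le1/Q$ in total. Thus $\mathcal C_S$ costs at most $(m+1)/Q$ in every $d'$ with $d_S/\gamma\le d'\le d_S$.

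*Stability.* Fix such a $d'$. An edge leaving $C_u$ is the edge above a node $u'\in S$ that is either $u$ or a child of $u$. In both cases $w(u)\ge w(u')$. If a solution has no center in $C_u$, then by (6) the points at $u$ alone pay at least $\rho^{-m}/\gamma>(m+1)/Q$. Hence every optimal solution has exactly one center in each $C_u$.

Because $S$ is initial, every edge leaving $C_u$ precedes every edge inside $C_u$ in preorder. Its length is therefore at least $\rho=2\gamma$ times the $d_S$-diameter of $C_u$. So in $d'$, each point is strictly closer to all points of its own cluster than to any other point. The unique optimal clustering is $\mathcal C_S$.

The upper bounds follow from Lemma 1 and Theorem 2. □

## 4. Same-Cluster Queries

A same-cluster query reports whether two points lie in the same cluster of a hidden clustering. For a stable instance, the hidden clustering is the optimum.

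### 4.1. An Algorithm Using Few Queries

The following procedure is called only on sets $Y$ that are unions of hidden clusters, starting with $Y=X$.

> **Split-and-Peel$(Y)$:**
>
> 1. If $|Y|=1$, output $Y$ and return. Otherwise, take $Y_1,Y_2,B_1,\dots,B_s$ from Lemma 6.
> 2. Query a point $u\in Y_1$ against a point of $B_1\setminus Y_1$. If the answer is "no", recurse on $Y_1$ and $Y_2$ and return.
> 3. For $j=s,s-1,\dots,2$, query $u$ against a point of $B_j\setminus B_{j-1}$. If the answer is "yes", output $B_j$ and return. Otherwise, recurse on $B_j\setminus B_{j-1}$ and continue.
> 4. Output $B_1$.

**Theorem 6** (same-cluster queries)**.** *Suppose that the ranking is known and computation is unrestricted.*

*(i) A deterministic algorithm recovers any admissible $k$-clustering, and in particular the optimum of any 2-stable instance, with at most $3k-1$ queries. It need not know $k$. If the clustering is known to be $\gamma$-admissible with $\gamma\ge1+\sqrt2$, then $2k-1$ queries suffice.*

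*(ii) Any randomized algorithm that succeeds with probability at least $1/2$ on every input needs, in the worst case over inputs of all sizes:*

- *$2k-O(\log k)$ queries on $\gamma$-stable instances, for every $\gamma\ge1$;*
- *$k\log_2(27/4)-O(\log k)$ queries for 2-proximal clusterings, even if it knows the metric;*
- *$k\log_25-O(\log k)$ queries for $\gamma$-proximal clusterings with $2<\gamma<1+\sqrt2$.*

*For $\gamma$-proximal clusterings with $\gamma<2$ and $k=2$, it needs at least $(n-3)/4$ queries on some $n$-point metric.*

### 4.2. Analysis

**Proof of Theorem 6(i).** The answer in Step 2 is "no" for a clustering of type 1. It is "yes" for a clustering of type 2, because $B_1\subseteq B_i$. In the latter case, Steps 3 and 4 find the index $i$. Lemma 6 shows that all recursive calls are on unions of clusters, so the algorithm is correct.

Each negative answer divides a union of clusters into two nonempty such unions. There are therefore at most $k-1$ negative answers. A call that receives a positive answer receives at most two, and it outputs a cluster. The total is at most $(k-1)+2k$.

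For $\gamma\ge1+\sqrt2$, use the maximal cluster $M$ from the proof of Theorem 2, and query a point of $M$ against a point of $Y\setminus M$. A positive answer shows that $Y$ is a cluster. A negative answer allows us to recurse on $M$ and $Y\setminus M$. The total is at most $(k-1)+k$. □

**Proof of Theorem 6(ii).** Suppose that $R$ different hidden clusterings are consistent with everything the algorithm is given, and choose one of them uniformly. Once its random bits are fixed, an algorithm making at most $t$ queries has at most $2^t$ possible outputs. Success probability $1/2$ thus requires $t\ge\log_2R-1$. The three bounds follow from Theorems 5, 3 and 4(ii), respectively.

For the last claim, take the star of Theorem 4(i), and let a uniformly random leaf be the singleton cluster. As long as all answers are positive, $t$ queries involve at most $2t$ leaves. The success probability is therefore at most $(2t+1)/(n-1)$. □

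## 5. Conclusions, Extensions, and Open Questions

Under 2-center proximity, a ranking of the distances leaves at most $\tau_k$ candidate $k$-clusterings, and this number cannot be lowered. Under stability with any $\gamma\ge2$, the worst-case number of candidates is $2^{\Theta(k)}$, and the worst-case number of same-cluster queries is $\Theta(k)$.

### 5.1. Query Model

The lower bounds of Theorems 5 and 6 for stable instances survive the addition of the scalar queries of [1], which ask whether $d(e_1)>\alpha\,d(e_2)$, for $1\le\alpha\le\gamma$. In our instances, unequal distances differ by a factor of at least $2\gamma$, so the ranking already determines these answers.

### 5.2. Other Objectives

Theorems 1(i), 2 and 6(i) use nothing about the objective beyond center proximity with centers in $X$. They therefore apply to every center-based objective for which stability implies this property, including those treated in [2].

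### 5.3. Open Questions

- Determine $S_\gamma(k)$ for $2\le\gamma<1+\sqrt2$. In particular, can the optimal clusters of two equivalent, unweighted, 2-stable metrics cross?
- Determine the growth rate of $L_\gamma(k)$ for $2<\gamma<1+\sqrt2$. We have shown that it lies between $5$ and $27/4$.
- Close the gap between $2.75k$ and $3k$ same-cluster queries for 2-proximal clusterings.
- Find the sets of Lemma 6 in polynomial time, and determine how much of the ranking must be exact when the other comparisons are noisy.
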